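\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}_{n,P}}
\newcommand{\Pn}{\hat{P}^n}
\newcommand{\TV}{d_{\operatorname{TV}}}
\newcommand{\MMD}{d_{\operatorname{MMD}}}
\newcommand{\W}{\mathscr{W}_c}
\newcommand{\Fc}{\mathcal{F}_c}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\diam}{\operatorname{diam}}

\title{A Short Proof of a Corrected Generalization Bound\\ for Geometric Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GeoCF recommender of Husain and Monteil is derived from a bound on its total variation error in terms of a Wasserstein loss, a kernel loss and an intrinsic dimension. We show that this bound is false as stated, already for a catalogue of two items. We then prove a corrected bound, whose left-hand side is half the square of the error. The proof treats the encoder and decoder in one step. For binary click vectors it gives the original right-hand side using only Cauchy--Schwarz, the inequality $|\tanh t|\le|t|$ and the variance of a binomial. On general compact spaces it requires Lipschitz encoders and an arbitrarily small loss in the exponent. Examples show that the square, the factor one half and both of these qualifications are unavoidable.
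\end{abstract}

\section{Introduction}

Many successful recommender systems encode a click history as a latent variable and decode it into predictions \cite{multivae}. Husain and Monteil \cite{geocf} proposed to judge such a system by the total variation distance between the distribution of users and that of their reconstructions. Their main result, Theorem~3.5, bounds this error by an approximation term, two training losses and a rate $n^{-1/d^*}$, where $d^*$ is the intrinsic dimension of the users.

Their proof, the only one we know of, splits the error into a decoder part and an encoder part. Each part goes through its own application of Pinsker's inequality, its own approximation argument and its own imported concentration result. This suggests a question: \textit{can the bound be reached by one elementary argument?}

For the statement as printed, the answer is no, because the statement is false. Pinsker's inequality bounds $4\TV^2$ by the symmetrized Kullback--Leibler divergence, and the proof in \cite{geocf} uses it without the square. We therefore prove a corrected theorem, for which the answer is yes. The idea is to place users and latent codes in a single space, so that one comparison of measures and one sampling estimate suffice.

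Our contributions are the following:
\begin{itemize}
\item A counterexample to the printed theorem, with two items and exact minimization over all encoders and decoders (Proposition~\ref{prop:false}).
\item A corrected theorem with a short, self-contained proof, valid for any training rule (Theorem~\ref{thm:main}).
\item Examples showing that the corrections are needed, and a proof of the printed inequality in the special case of zero training loss (Section~\ref{sec:sharp}).
\end{itemize}

\section{Preliminaries on Latent Collaborative Filtering}

We recall the model of \cite{geocf}, and then the distances used to analyze it, together with the earlier work on which we draw.

\paragraph{Latent Models}
Users lie in a compact metric space $(\Omega,c)$ and have distribution $P$. We observe $n$ independent users, with empirical distribution $\Pn$. In the recommendation problem of \cite{geocf}, a user is a binary click vector over $I$ items, so $P$ is supported on at most $2^I$ points. The metric is a transport distance between the embeddings of the clicked items. In particular, two users with one click each are as far apart as their items.

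Fix a latent space $\Z$ with prior $\gamma$. A \emph{model} consists of a measurable decoder $D:\Z\to\Omega$ and an encoder, which is a Markov kernel $q(dz\mid x)$. We write $\mu f=\int f\,d\mu$ and $qg(x)=\int g(z)\,q(dz\mid x)$. With $\#$ denoting the image of a measure under a map or kernel, put
\[
Q=D\#\gamma,\qquad R=q\#P,\qquad \hat R=q\#\Pn .
\]
For a given $\lambda>0$, GeoCF minimizes over a class of models the loss
\[
\mathsf{L}(D,q)=\iint c(x,D(z))\,q(dz\mid x)\,\Pn(dx)+\lambda\,\MMD(\hat R,\gamma).
\]
This is a Wasserstein autoencoder objective \cite{wae}. Statistical guarantees for such autoencoders, under other assumptions and criteria, appear in \cite{cd,cb}.

\paragraph{Transport and Kernel Distances}
We use $\TV(\mu,\nu)=\sup_B(\mu(B)-\nu(B))$. The Wasserstein distance $\W(\mu,\nu)$ is the least expected cost $c$ of a coupling. It follows directly that $(\mu-\nu)f\le\W(\mu,\nu)$ for all $f$ in the set $\Fc$ of $1$-Lipschitz functions. Let $k$ be a measurable positive semidefinite kernel on $\Z$ with $k(z,z)\le\kappa^2$, such as the Gaussian kernel of GeoCF. Let $\Hk$ be the unit ball of its reproducing kernel Hilbert space (RKHS). Then $|g|\le\kappa$ for $g\in\Hk$, and $\MMD(\mu,\nu)=\sup_{g\in\Hk}(\mu-\nu)g$.

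For fixed disjoint Borel sets $B_1,\dots,B_M$, the binomial variance and Cauchy--Schwarz give
\begin{equation}\label{eq:cells}
\E\sum_{i=1}^M\bigl|P(B_i)-\Pn(B_i)\bigr|\le\sum_{i=1}^M\sqrt{P(B_i)/n}\le\sqrt{M/n}.
\end{equation}

Like \cite{geocf}, we approximate a log density ratio by a test function. This device was used earlier for generative adversarial networks by Zhang et al.\ \cite[Section~2.1]{zhang} and by Liang \cite[Section~3.1]{liang}, who obtains total variation bounds with it. Our use of Cauchy--Schwarz is the classical comparison of divergences through the triangular discrimination; see \cite{topsoe}. The dimension-dependent sampling rate is due to Dudley \cite{dudley}, and we use the formulation of Weed and Bach \cite{wb}.

\section{Generalization for Latent Collaborative Filtering}

We first state the claim of \cite{geocf} and refute it, and then prove the corrected bound. Throughout, the model is chosen measurably from the sample.

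\begin{definition}[Generalization Error \cite{geocf}]
The error of a trained model is $T=\TV(P,D\#R)$, and the generalization error of the training rule is $\Err=\E[T]$.
\end{definition}

\begin{definition}[Upper Wasserstein Dimension \cite{wb}]
Let $N_\eta(P,\tau)$ be the least number of closed balls of radius $\eta$ whose union has $P$-measure at least $1-\tau$. Then
\[
d^*_c(P)=\inf\Bigl\{s>2:\ \limsup_{\eta\to0}\frac{\log N_\eta(P,\eta^{s/(s-2)})}{-\log\eta}\le s\Bigr\}.
\]
\end{definition}

If $P$ has finite support, the covering numbers are bounded and $d^*_c(P)=2$. The other two ingredients of the bound are
\begin{align*}
G&=\W(\Pn,Q)+\MMD(\hat R,\gamma),\\
\delta&=2\inf_{f\in\Fc}\Bigl\|\log\frac{dP}{dQ}-f\Bigr\|_\infty+2\inf_{g\in\Hk}\Bigl\|\log\frac{d\gamma}{dR}-g\Bigr\|_\infty .
\end{align*}
The norms are essential suprema, and $\delta=\infty$ unless $P$ is equivalent to $Q$ and $\gamma$ is equivalent to $R$. Theorem~3.5 of \cite{geocf} asserts that, for minimizers of $\mathsf L$ and with high probability,
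\begin{equation}\label{eq:claim}
\Err\le\delta+\tfrac14\E[G]+An^{-1/d^*_c(P)} .
\end{equation}
The constant $A$ must be independent of $n$, since otherwise \eqref{eq:claim} says nothing beyond $\Err\le1$.

\begin{proposition}\label{prop:false}
There is an instance with two items in which, for every choice of minimizers of $\mathsf L$,
\[
\Err\to\tfrac16,\qquad \tfrac14\E[G]\to\tfrac1{24},\qquad \Pr(\delta=0)\to1 .
\]
Hence, for every fixed $A$, inequality \eqref{eq:claim} fails with probability tending to one.
\end{proposition}

\begin{proof}
Let $\Omega$ consist of the click vectors $(1,0)$ and $(0,1)$ at distance $1$, so that $\W=\TV$. Take $P=(\frac23,\frac13)$, $\Z=\Omega$, $\gamma=(\frac12,\frac12)$, $k(z,z')=\mathbf 1\{z=z'\}$ and $\lambda=1$. Then $\Hk$ is the Euclidean unit ball and $\MMD=\sqrt2\,\TV$. Allow all models. The reconstruction cost is at least $\TV(\Pn,D\#\hat R)$, so
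\[
\mathsf L(D,q)\ge\TV(\Pn,Q)+(\sqrt2-1)\,\TV(\hat R,\gamma).
\]
For each $D$, an optimal coupling supplies an encoder with $\hat R=\gamma$ and loss $\TV(\Pn,Q)$. Thus every minimizer has $\hat R=\gamma$, and its decoder minimizes $\TV(\Pn,Q)$.

Let $e=\TV(P,\Pn)$, which tends to $0$ in mean by \eqref{eq:cells}, and suppose $e<\frac1{12}$. Then $\Pn$ is closer to the uniform distribution than to either point mass, so $Q$ is uniform. Also $\TV(R,\gamma)=\TV(R,\hat R)\le e$. Hence $T$ and $G$ are both within $e$ of $\TV(P,Q)=\frac16$. The two values of $\log(dP/dQ)$ differ by $\log2<1$, and $|\log(d\gamma/dR)|\le\log\frac65<\frac12$. These functions lie in $\Fc$ and $\Hk$ respectively, so $\delta=0$. Since $T,G\le1$ for every sample, the limits follow.
\end{proof}

The discrete prior is not the cause. Keep $\Omega$ and $P$, and take a standard Gaussian prior with any $k$ and $\lambda$. Let the class contain the single model in which $q(\cdot\mid x)=\gamma$ and $D$ reads the sign of the first latent coordinate. The limits are the same, and now $\delta=0$ for every sample. So \eqref{eq:claim} also fails if $\delta$ is read as its expectation.

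We now give the corrected statement.

\begin{theorem}\label{thm:main}
Let the model be chosen by any rule, for example by minimizing $\mathsf L$ with any $\lambda>0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $P$ has finite support, as for binary click vectors, and $s=d^*_c(P)=2$;
\item[(b)] $s>d^*_c(P)$, and for some constant $L$ all the chosen encoders satisfy
\begin{equation}\label{eq:lip}
\MMD\bigl(q(\cdot\mid x),q(\cdot\mid y)\bigr)\le L\,c(x,y)\qquad(x,y\in\Omega).
\end{equation}
\end{itemize}
Then there is a constant $A$ such that, for all $n\ge1$,
\begin{equation}\label{eq:main}
\tfrac12\,\Err^2\le\tfrac14\E[\delta]+\tfrac14\E\Bigl[\W(\Pn,D\#\gamma)+\MMD(q\#\Pn,\gamma)\Bigr]+An^{-1/s}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a sample with $\delta<\infty$. On the disjoint union $\Omega\sqcup\Z$, consider the equivalent measures $\mu=P\oplus\gamma$ and $\nu=Q\oplus R$, each of mass $2$. Put $\ell=\log(d\mu/d\nu)$, so that $\mu-\nu$ has density $u=\tanh(\ell/2)$ with respect to $\mu+\nu$. For a Borel set $B\subseteq\Omega$ we have $Q(B)=\gamma(D^{-1}B)$. Since $\mu-\nu$ has total mass zero,
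\[
P(B)-R(D^{-1}B)=(\mu-\nu)(B\sqcup D^{-1}B)\le\tfrac12\int|u|\,d(\mu+\nu).
\]
Take the supremum over $B$. Cauchy--Schwarz and $2u^2\le u\ell$ give
\[
2T^2\le2\int u^2\,d(\mu+\nu)\le(\mu-\nu)\ell .
\]
Replacing $\ell$ by $f\oplus g$, with $f\in\Fc$ and $g\in\Hk$, changes the last expression by at most $2\|\ell|_\Omega-f\|_\infty+2\|\ell|_\Z-g\|_\infty$, whose infimum is $\delta$. Moreover,
\[
(\mu-\nu)(f\oplus g)=(\Pn-Q)f+(\gamma-\hat R)g+(P-\Pn)(f-qg),
\]
and the first two terms sum to at most $G$. Therefore
\begin{equation}\label{eq:path}
2T^2\le\delta+G+S,\qquad S:=\sup_{f\in\Fc,\ g\in\Hk}(P-\Pn)(f-qg).
\end{equation}
This also holds when $\delta=\infty$. As $\Err^2\le\E[T^2]$, it remains to show that $\E[S]\le4An^{-1/s}$.

In case (a), $f-qg$ has oscillation at most $\diam\Omega+2\kappa$. If $P$ has $M$ atoms, \eqref{eq:cells} gives $\E[S]\le\frac12(\diam\Omega+2\kappa)\sqrt{M/n}$.

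In case (b), $f-qg$ is $(1+L)$-Lipschitz, so $\E[S]\le(1+L)\,\E\sup_{f\in\Fc}(P-\Pn)f$. This is $O(n^{-1/s})$ by Dudley's estimate, which we prove in Lemma~\ref{lem:dudley}.
\end{proof}

In case (a), the right-hand side of \eqref{eq:main} is that of \eqref{eq:claim}, with $\frac14\E[\delta]$ in place of $\delta$. The expectation appears because $\delta$ depends on the sample through the trained model. For a high-probability statement, apply Markov's inequality to $S\ge0$ in \eqref{eq:path}: with probability at least $1-\alpha$,
\[
\tfrac12T^2\le\tfrac14\delta+\tfrac14G+\alpha^{-1}An^{-1/s}.
\]

Two steps shorten the argument. The disjoint union merges the two chains of inequalities in \cite{geocf}. The function $qg$ then moves the latent sampling error back to the user space, where it joins the decoder's. As a result, no concentration theorem for the MMD is needed, and the encoder is free to depend on the sample. Kantorovich--Rubinstein duality is not used, and for click vectors no Wasserstein convergence theorem is used either.

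\section{Sharpness: what can be kept of the original bound}\label{sec:sharp}

Theorem~\ref{thm:main} is weaker than \eqref{eq:claim} in its left-hand side and, when $P$ has infinite support, in its hypothesis and exponent. We examine these differences in turn.

\paragraph{Squaring $\Err$}
Both the power and its coefficient are optimal.

\begin{proposition}
Even in case (a), the left-hand side of \eqref{eq:main} cannot be replaced by $\beta\Err^2$ with a universal $\beta>\frac12$, nor by $\beta\Err^{\,p}$ with universal $\beta>0$ and $0<p<2$.
\end{proposition}

\begin{proof}
Let $\Omega=\Z$ have two points, let $\gamma$ be uniform, and let $P=(\frac{1+t}2,\frac{1-t}2)$ with $0<t<1$. Use the single model with $D$ the identity and $q(\cdot\mid x)=R=(\frac{1-t}2,\frac{1+t}2)$, so that $\Err=t$. Put the points at distance $\log\frac{1+t}{1-t}$, and take $k(z,z')=\sigma^2\mathbf 1\{z=z'\}$, where $\sigma$ is the Euclidean norm of $\log(d\gamma/dR)$. Then $\delta=0$. As $t\to0$ we have $\sigma\sim\sqrt2\,t$, and so
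\[
\lim_{n\to\infty}\tfrac14\E[G]=\frac14\Bigl(\frac t2\log\frac{1+t}{1-t}+\frac{\sigma t}{\sqrt2}\Bigr)\sim\frac{t^2}2 .\qedhere
\]
\end{proof}

\paragraph{Constraining $q$ and $s$}
The proof in \cite{geocf} applies the $n^{-1/2}$ rate for the MMD of independent samples \cite{gretton} to an encoder fitted to those same samples. It also takes $s=d^*_c(P)$, whereas \cite[Theorem~1]{wb} requires $s>d^*_c(P)$. Restoring the square does not repair either step.

\begin{proposition}\label{prop:cantor}
There is an instance with $d^*_c(P)\le3$ and two rules for choosing an exact minimizer of $\mathsf L$, both with $\delta=0$, such that along the large powers of two:
\begin{itemize}
\item[(i)] under the first rule, $\Err$ is a positive constant while $\E[G]\to0$;
\item[(ii)] under the second rule, \eqref{eq:lip} holds with a fixed $L$, yet $\frac12\Err^2-\frac14\E[G]\gtrsim n^{-1/3}\log n$.
\end{itemize}
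\end{proposition}

The proof is in the Appendix. By (i), hypothesis \eqref{eq:lip} cannot be dropped from case (b). By (ii), one cannot take $s=d^*_c(P)$ there.

\paragraph{Interpolating the sample}
The printed inequality does hold when the training loss vanishes. This happens if the prior is Gaussian and all models are allowed: partition $\Z$ into sets of prior mass $\Pn(\{x\})$, encode each observed $x$ by the prior conditioned on its set, and decode that set to $x$.

\begin{proposition}
Suppose that $\MMD$ separates probability measures and that the chosen model has $\mathsf L=0$ for every sample. Then \eqref{eq:claim} holds.
\end{proposition}

\begin{proof}
Zero loss means that $\hat R=\gamma$ and that each observed user is reconstructed exactly. Hence $Q=\Pn$. If $P$ has infinite support, then $\delta=\infty$. If $P$ is supported on $M$ points, then $T$ is at most the mass of the unobserved users, which is at most $\TV(P,\Pn)$. By \eqref{eq:cells}, $\Err\le\frac12\sqrt M\,n^{-1/2}$.
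\end{proof}

\section{Conclusion}

The generalization bound behind GeoCF fails as stated, but its two training losses do control the squared error, with a sharp constant. The proof needs one comparison of measures and one sampling estimate. For binary click vectors the dimension $d^*_c(P)$ equals $2$ under every metric, so item metadata cannot improve the exponent in this bound. Quantifying the benefit of metadata when $n$ is far smaller than the number of possible click vectors is a natural next question.

\appendix
\section{Appendix}

\subsection{Proof of the Sampling Estimate}

The following lemma is used only in case (b) of Theorem~\ref{thm:main}. The result and the chaining method are Dudley's \cite{dudley}; see also \cite[Theorem~1]{wb}.

\begin{lemma}\label{lem:dudley}
If $s>d^*_c(P)$, then $\E\sup_{f\in\Fc}(P-\Pn)f=O(n^{-1/s})$.
\end{lemma}

\begin{proof}
Some $s'\in(2,s)$ satisfies the condition defining $d^*_c(P)$, and $s'/(s'-2)>s/(s-2)$. So for all large $j$ there is a union $K_j$ of at most $2^{js}$ balls of radius $2^{-j}$ with $P(\Omega\setminus K_j)\le2^{-js/(s-2)}$. For large $n$, put
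\[
\rho=n^{-1/s},\qquad a=\Bigl\lceil\tfrac{s-2}{s}\log_2\tfrac1\rho\Bigr\rceil,\qquad b=\Bigl\lceil\log_2\tfrac1\rho\Bigr\rceil,\qquad K=\bigcap_{j=a}^bK_j .
\]
Then $P(\Omega\setminus K)\le2\rho$. For $a\le j\le b$, choose a point of $K$ in each ball of $K_j$ that meets $K$. Let $\phi_j:K\to K$ send $x$ to the chosen point of the first ball containing it. This map takes at most $2^{js}$ values and moves points by at most $2^{1-j}$. Put $\pi_j=\phi_j\circ\dots\circ\phi_b$.

After subtracting a constant, any $f\in\Fc$ satisfies $|f|\le\diam\Omega$. On $K$,
\[
f=(f-f\circ\pi_b)+\sum_{j=a+1}^b(f\circ\pi_j-f\circ\pi_{j-1})+f\circ\pi_a .
\]
The first term is bounded by $2^{1-b}$. The $j$th summand is bounded by $2^{2-j}$ and is constant on the fibres of $\pi_j$, which depend on neither $f$ nor the sample. Applying \eqref{eq:cells} to these fibres and to those of $\pi_a$ gives
\[
\E\sup_{f\in\Fc}(P-\Pn)f\lesssim P(\Omega\setminus K)+2^{-b}+\sum_{j=a+1}^b\frac{2^{j(s/2-1)}}{\sqrt n}+\frac{2^{as/2}}{\sqrt n}.
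\]
Since $s>2$, the geometric sum is $O(2^{b(s/2-1)}/\sqrt n)$. Both $2^{b(s/2-1)}$ and $2^{as/2}$ are $O(\rho^{1-s/2})$, and $n^{-1/2}=\rho^{s/2}$. Every term is therefore $O(\rho)$.
\end{proof}

\subsection{Lower Bounds on General Spaces}

\begin{proof}[Proof of Proposition~\ref{prop:cantor}]
Let $\Omega=\Z=\{-1,1\}^{\mathbb N}$, let $P=\gamma$ be uniform, and take $\lambda=1$. The numbers $r_j=(1+j/5)2^{-j/3}$, $j\ge1$, decrease and are less than $1$. Set $c(x,y)=r_j$ when $x$ and $y$ first differ in coordinate $j$. The $2^m$ cylinders of length $m$ have diameter $r_{m+1}$, so $d^*_c(P)\le3$. Take the bounded kernel $k(z,z')=\prod_j(1+r_j^2z_jz_j')$. The functions $\prod_{j\in J}r_jz_j$, for finite $J$, form an orthonormal basis of its RKHS. In particular,
\[
\MMD\bigl((1+vz_j)\gamma,(1+v'z_j)\gamma\bigr)=r_j|v-v'|,\qquad
\|\alpha+\beta z_j\|_k^2=\alpha^2+\beta^2/r_j^2 .
\]

\emph{The minimizers.} Let $D$ be the identity. Allow the encoders $q(dz\mid x)=(1+h(x)z_j)\gamma(dz)$, with $j\ge1$ and measurable $h:\Omega\to[0,1]$. Flipping $z_j$ moves $z$ by $r_j$, so $|\int c(x,z)z_j\,\gamma(dz)|\le r_j/2$. The penalty in $\mathsf L$ equals $r_j\Pn h$. The loss therefore exceeds its value at $h=0$ by at least $\frac12r_j\Pn h$, and every $h$ that vanishes on the sample gives a minimizer.

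Let $n=2^{m-1}$. At least half of the cylinders of length $m$ contain no sample point. Let $U$ be the union of the first $2^{m-1}$ such cylinders, and take $h=\frac12r_j\mathbf 1_U$. Then
\[
Q=P,\qquad \hat R=\gamma,\qquad R=(1+\tfrac14r_jz_j)\gamma,\qquad T=r_j/8 .
\]
Also $\log(d\gamma/dR)=\alpha+\beta z_j$ with $|\alpha|,|\beta|\le r_j/2$. This function lies in $\Hk$, so $\delta=0$.

\emph{The training losses.} By Kantorovich--Rubinstein duality, $G=\W(\Pn,P)=\sup_{f\in\Fc}(P-\Pn)f$. Let $\pi_i$ reset all coordinates after the $i$th to $1$. For $f\in\Fc$, the function $f\circ\pi_0$ is constant and $|f-f\circ\pi_m|\le r_m$. The difference $f\circ\pi_i-f\circ\pi_{i-1}$ is bounded by $r_i$ and is constant on cylinders of length $i$. Using \eqref{eq:cells} and $r_i\le2^{(m-i)/3}r_m$ for $i\le m$,
\[
\E[G]\le2r_m+\sum_{i=1}^mr_i\sqrt{2^i/n}\le\Bigl(2+\frac{\sqrt2}{1-2^{-1/6}}\Bigr)r_m\le15r_m .
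\]

\emph{The two rules.} Taking $j=1$ proves (i). For (ii), let $m$ be large and take the largest $j$ with $r_j^2\ge512r_m$. Since $r_{j+1}^2\ge r_j^2/2$, we also have $r_j^2\le1024r_m$. If $h(x)\ne h(y)$, then $c(x,y)\ge r_m$, while the two encodings are at MMD distance $r_j^2/2$. So \eqref{eq:lip} holds with $L=512$. Finally,
\[
\tfrac12\Err^2-\tfrac14\E[G]\ge\frac{r_j^2}{128}-\frac{15r_m}4\ge\frac{r_m}4\gtrsim n^{-1/3}\log n .\qedhere
\]
\end{proof}

\end{document}
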